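# Recognizing Random Balls of Strings with DFA: The Case of Two Letters and the Case of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera, Janodet and Tantini conjectured that the minimal DFA of a ball of strings (for the edit distance) is exponential in the size of the ball. We show that, for typical balls, the answer depends on the alphabet. Fix the alphabet, draw a centre of length $n$ uniformly at random, and take a radius $r$ with $(\log n)^5\le r\le n$. With probability tending to 1, the minimal DFA has $2^{\Theta(r)}$ states if there are at least three letters. With two letters it has only $2^{o(r)}$ states, although it still has at least $2^{\Omega(r/\log r)}$.

## 1 Introduction

Balls of strings are among the simplest languages that model noisy data. De la Higuera, Janodet and Tantini [1] compared their learnability with that of deterministic finite automata (DFA). One outcome stands out. The DFA are polynomially learnable from membership and equivalence queries [2], whereas the *good* balls, whose radius is at most the length of the centre, are not [3], although they are regular. As an explanation, the authors of [1] conjecture that the minimal DFA of a ball is exponential in the size of the ball.

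The known upper bounds come from dynamic programming. Ukkonen [4] uses the columns of the edit distance table as states, and Schulz and Mihov [5] obtain automata of linear size for each fixed radius. For a centre of length $n$ and a radius $r\le n$, this approach gives $n\,2^{O(r)}$ states. Many columns are never reached, a fact exploited in practice by Navarro [6] and by Bilardi and Schimd [7].

The lower bounds that we know of concern specially built instances. Ng, Rappaport and Salomaa [8] treat neighbourhoods of whole regular languages. The closest work is that of Li and Zheng [9] on streaming algorithms. For a well chosen centre, they prove that $\Omega(\min(r,|\Sigma|))$ bits of memory are needed to compare the edit distance with $r$. This gives exponentially many states when the alphabet grows with $r$. They also prove a linear memory bound for the longest common subsequence with a special binary string.

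A learner, however, does not choose its target. We therefore fix the alphabet and ask what happens for *almost all* centres. Write $\mathrm{sc}(B_r(o))$ for the number of states of the minimal DFA of the ball of centre $o$ and radius $r$.

**Theorem 1.** *Fix $\Sigma$, let $(\log n)^5\le r\le n$, and let $o$ be uniform in $\Sigma^n$. With probability tending to 1 as $n\to\infty$:*

1. *if $|\Sigma|\ge3$, then $\mathrm{sc}(B_r(o))=2^{\Theta(r)}$;*
2. *if $|\Sigma|=2$, then*
$$2^{\Omega(r/\log r)}\le \mathrm{sc}(B_r(o))\le 2^{O(r\log\log r/(\log r)^{1/6})}.$$

Take $r$ proportional to $n$. Over three or more letters, the conjectured exponential size holds for almost every centre. Over two letters it fails for almost every centre, but the growth is still superpolynomial. In both cases, an algorithm that identifies such a ball with a DFA cannot even write its answer in polynomial time.

Several ingredients have antecedents. The behaviour of a periodic string against a random one was studied by Bukh and Cox [10]. We use a binomial count of Chvátal and Sankoff [11], and a decoding argument in the spirit of superimposed codes [12]. The upper bound relies on the crossing of shortest paths in the edit graph (see [13]) and on the principle that a cheap self-alignment forces periodicity [14, 15]. Forcing paths to meet by planting a pattern is an idea from first-passage percolation [16]. We prove all these ingredients in the form that we need.

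Section 2 fixes the notation. Sections 3 and 4 prove the lower bounds and the binary upper bound, respectively, and Section 5 sums up.

## 2 Definitions

Let $q=|\Sigma|\ge2$. For a string $x=x_1x_2\cdots$, we write $x(i,j]=x_{i+1}\cdots x_j$, and $|x|_c$ for the number of occurrences of the letter $c$. The empty string is $\lambda$, and $y\preceq x$ means that $y$ is a subsequence of $x$. A *run* is a maximal factor made of a single letter. Logarithms are binary, except for $\ln$.

The *edit distance* $d$ counts insertions, deletions and substitutions, and $B_r(o)=\{x: d(x,o)\le r\}$. Appending a letter to one argument changes $d$ by at most 1. We also use the standard identities
$$d(xz,y)=\min_{y=y'y''}\bigl(d(x,y')+d(z,y'')\bigr),\qquad d(xz,yz)=d(x,y).\tag{1}$$

From now on, $o$ is an infinite string of independent uniform letters, and the ball is $B=B_r(o(0,n])$. *With high probability* (w.h.p.) means with probability tending to 1. Constants may depend on $q$, and the parameters are assumed to be large enough. For a sum $X$ of independent indicators, we use the Chernoff bounds [17]: $\Pr(|X-\mathbb EX|\ge\epsilon\,\mathbb EX)\le2e^{-\epsilon^2\mathbb EX/3}$ for $0<\epsilon\le1$, and $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

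The number $\mathrm{sc}(B)$ is the number of distinct *residuals* $\{z:xz\in B\}$. The *profile* of $x$ is the function $h_x(j)=d(x,o(0,j])$, for $0\le j\le n$, and its *truncated profile* is $\min(h_x,r+1)$. By (1), the truncated profile of $x$ determines its residual, as well as the truncated profile of $xz$ for any given $z$.

Call $x$ *live* if $\min h_x\le r$; all other strings have an empty residual. A live string has length at most $n+r$. Its profile exceeds $r$ at every $j$ that differs from $|x|$ by more than $r$. On the other indices, it is at most $3r$ and moves by steps in $\{-1,0,1\}$. Hence
$$\mathrm{sc}(B)\le1+(n+r+1)(3r+1)3^{2r},\tag{2}$$
which gives the upper bound in Theorem 1 (1).

## 3 Lower bounds

This section proves the two lower bounds. They need no relation between $r$ and $n$ other than $r\le n$.

**Theorem 2.** *Let $r\le n$ and $r\to\infty$. W.h.p., (1) $\mathrm{sc}(B)\ge2^{\Omega(r/\log r)}$ if $q=2$, and (2) $\mathrm{sc}(B)\ge2^{\Omega(r)}$ if $q\ge3$.*

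The idea is to spread many competing partial alignments along the centre and to move them forward together, in rounds of length $O(\log r)$. A round can delay the alignments that stand at a few rare places of the centre, and the automaton must remember which ones were delayed. We will store one bit per round with two letters, and $\Omega(\log r)$ bits per round with three.

### 3.1 From blocked sets to states

Fix a letter $c$, let $\Gamma=\Sigma\setminus\{c\}$, and fix $a\in\Gamma$. Write $o=G_0cG_1cG_2c\cdots$ with $G_i\in\Gamma^\star$. The *segments* $G_i$ are independent copies of a random string $G$. It has uniform letters in $\Gamma$, and $\Pr(|G|\ge\ell)=\mu^\ell$ where $\mu=1-1/q$. Set
$$m=\lfloor r/(4q^2)\rfloor,\qquad T=\lfloor m/\log m\rfloor,\qquad \ell_1=\lceil2q^2\ln m\rceil .$$
W.h.p., $G_0,\dots,G_{2m}$ have length at most $\ell_1$, and $o(0,n]$ contains at least $2m+1$ letters $c$. We assume this below.

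A *schedule* is a sequence $(W_1,\dots,W_T)$ of strings over $\Gamma$, each of length at most $\ell_1$. It *blocks* an integer $h$ if $G_{h+\tau}\not\preceq W_\tau$ for some $\tau\in[1,T]$.

**Lemma 1.** *There is a constant $\beta>0$ such that, w.h.p., there exist an interval $J\subseteq[0,m]$ and a set $H\subseteq J$ with the following properties.*

1. *$|H|\ge\beta m$, and every interval $I\subseteq J$ with $|I|\ge\sqrt m$ contains at least $\beta|I|$ elements of $H$.*
2. *$\mathrm{sc}(B)$ is at least the number of distinct subsets of $H$ that arise as the set of elements of $H$ blocked by a schedule.*

*Proof.* Define the *excess* $\mathrm{ex}(x,y)=d(x,y)-|x|+|y|$. It is the minimum, over all alignments, of the number of substitutions plus twice the number of unaligned letters of $y$. So it vanishes exactly when $y\preceq x$, it is at least $|y|_c-|x|_c$, and it does not decrease when $y$ is extended. It also satisfies the first identity of (1).

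*A periodic prefix.* Let $U$ list every letter once, and let $w=U^{4q}a$. The string $w$ is primitive, because $|w|_a$ and $|w|_c$ are coprime. Let $g(i)$ be the length of the longest prefix of $o$ that is a subsequence of $w^i$. Then $4q\le g(i+1)-g(i)\le|w|$. Put
$$b=|w|^2+1,\qquad t=\lfloor m/(2|w|)\rfloor,\qquad E=\lfloor tq^{-b}/(2b)\rfloor.$$
We claim that w.h.p., for all $0\le e\le E$ and all $j$,
$$\mathrm{ex}(w^t,o(0,j])\le e\iff j\le g(t+e).\tag{3}$$

Suppose that the excess is at most $e$. In an optimal alignment, at most $e$ letters of $o(0,j]$ are not matched with an equal letter. For each of them, insert the appropriate conjugate of $w$ into $w^t$. This shows that $o(0,j]\preceq w^{t+e}$.

For the converse, embed $o$ greedily into $w^\infty$, and cut $o$ into blocks of length $b$. If the embedding is at position $p$ before a block, call the block a *shortcut* when it differs from $w^\infty(p,p+b]$ in its first letter only.

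After $i$ letters of a shortcut, write the position as $p+i+\Delta_i$. Then $1\le\Delta_1<|w|$, and $\Delta_i$ is nondecreasing and never exceeds $|w|$. As $w$ is primitive, $\Delta_i$ cannot keep a value in $[1,|w|-1]$ for $|w|$ consecutive steps. Hence $\Delta_b=|w|$. So correcting the first letter of a shortcut moves the rest of the embedding back by exactly one period.

Whatever precedes it, a block is a shortcut with probability $(q-1)q^{-b}$. Thus w.h.p. $o(0,t]$ contains at least $E$ shortcuts. Correcting $e$ of them turns $o(0,g(t+e)]$ into a subsequence of $w^t$, which proves (3).

*The set $H$.* For $0\le e\le E$, let $\sigma_e=|o(0,g(t+e)]|_c$. Then $\sigma_E\le m$ and $0\le\sigma_{e+1}-\sigma_e\le|w|$. W.h.p., the letter $c$ has frequency at least $1/(2q)$ in every factor of $o(0,m]$ of length at least $m^{1/4}$. Consequently
$$\sigma_{e'}-\sigma_e\ge2(e'-e)\quad\text{whenever }e'-e\ge m^{1/4}.\tag{4}$$
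Call $e$ a *record* if $\sigma_e-e>\sigma_{e'}-e'$ for all $e'<e$. Distinct records have distinct values $\sigma_e$. Let $H$ be the set of these values, and let $J=[\sigma_0,\sigma_E]$. By (4), $|J|\ge2E=\Omega(m)$.

Let $I\subseteq J$ be an interval with $|I|\ge\sqrt m$. The indices $e$ with $\sigma_e\in I$ form an interval $[e_1,e_2]$, and $e_2-e_1\ge|I|/(2|w|)$. By (4), the running maximum of $\sigma_e-e$ grows by at least $e_2-e_1$ between $e_1$ and $e_2$. It grows only at records, and by at most $|w|$ each time. So $|I\cap H|\ge|I|/(2|w|^2)$, and Claim (1) follows.

*Distinguishing suffixes.* With a schedule, associate the string
$$X=w^t\,W_0c\,W_1c\cdots W_Tc .$$
Here $W_0\in\Gamma^\star$ contains every string of $\Gamma^{\ell_1}$ as a subsequence, and is padded so that $|X|=3q^2m$.

Let $e$ be a record, let $h=\sigma_e$, and let $j\le n$ be the position of the $(h+T+1)$-th letter $c$ in $o$. We claim that, for every $P\ge0$,
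$$\mathrm{ex}(Xa^P,o(0,j])\le e\iff h\text{ is not blocked}.\tag{5}$$
Write $Xa^P=w^tY$, so that $|Y|_c=T+1$. The factor $o(g(t+e),j]$ has the form $G'cG_{h+1}c\cdots G_{h+T}c$, where $G'$ is a suffix of $G_h$. It also has $T+1$ letters $c$. Hence it is a subsequence of $Y$ exactly when $h$ is not blocked. Together with (3), this proves the implication from right to left.

Conversely, suppose that $o(0,j]=y'y''$, with $e'=\mathrm{ex}(w^t,y')$ and $e'+\mathrm{ex}(Y,y'')\le e$. By (3), $|y'|\le g(t+e')$. Therefore
$$\mathrm{ex}(Y,y'')\ge|y''|_c-(T+1)\ge\sigma_e-\sigma_{e'}.$$
So $\sigma_e-e\le\sigma_{e'}-e'$, and since $e$ is a record, $e'=e$. Then $y''\preceq Y$, and $o(g(t+e),j]$ is a suffix of $y''$. This proves (5).

Finally, take $P=r-e-|X|+j\ge0$ and $z=a^Po(j,n]$. The suffix $z$ depends on $h$ but not on the schedule. By (1),
$$d(Xz,o(0,n])=r-e+\mathrm{ex}(Xa^P,o(0,j]).$$
So $Xz\in B$ if and only if $h$ is not blocked. The residual of $X$ thus determines the blocked subset of $H$. □

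### 3.2 Two letters

*Proof of Theorem 2 (1).* Let $\ell=\lceil\log T\rceil$. Call $i$ a *gate* if $|G_i|\ge\ell$ while $|G_{i'}|<\ell$ for all $i'$ with $0<|i'-i|\le T$. Cut $[0,m]$ into cells of $3T$ consecutive indices. Independently for each cell, its middle third contains a gate with probability
$$T2^{-\ell}(1-2^{-\ell})^{2T}\ge1/32.$$
There are $O(\log m)$ cells, and every interval of $\beta m$ indices contains $\Omega(\log m)$ consecutive cells. So w.h.p. every such interval contains a whole cell with a gate in its middle third. In particular, there is a gate $i$ with $[i-T,i]\subseteq J$.

Consider the schedules with $W_\tau\in\{a^{\ell-1},a^{\ell_1}\}$. An index $h\in[i-T,i-1]$ is blocked if and only if $W_{i-h}=a^{\ell-1}$. At least $\beta T$ of these indices lie in $H$. By Lemma 1, $\mathrm{sc}(B)\ge2^{\beta T}$. □

### 3.3 Three letters or more

We now have $k=|\Gamma|\ge2$. The next lemma provides many short strings that stop segments at the same small rate, but do not stop the same segments. Put $p=1/(4T)$.

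**Lemma 2.** *There is a constant $\kappa>0$ such that, for all large $m$, there exist an integer $\ell_2$ and a random string $v$ over $\Gamma$, with $|v|\le\ell_1$, such that:*

1. *$\Pr(|G|>\ell_2)\le m^{-1-\kappa}$;*
2. *for every value of $v$, $\;p/2\le\Pr_G(|G|\le\ell_2\text{ and }G\not\preceq v)\le p$;*
3. *for every $y\in\Gamma^\star$ with $|y|\le\ell_2$, $\;\Pr_v(y\not\preceq v)\le m^{-\kappa}$.*

*Proof.* Let $\pi(W)=\Pr(G\not\preceq W)$. Let $\xi$ be an infinite uniform string over $\Gamma$, and let $\nu$ be the length of its longest prefix that is a subsequence of $W$. Then $\pi(W)=\mathbb E\,\mu^{\nu+1}$. For $z\in\Gamma$, define
$$\rho_z(W)=\mathbb E\bigl[\mu^{\nu+1}\mathbf 1\{\xi_{\nu+1}=z\}\bigr]/\pi(W).$$
These numbers sum to 1. Appending $z$ to $W$ increases $\nu$ by one exactly when $\xi_{\nu+1}=z$, and the next letter of $\xi$ is then uniform. As $\mu/k=1/q$, we get
$$\pi(Wz)=\pi(W)\Bigl(1-\frac{\rho_z(W)}q\Bigr),\qquad\rho_z(Wz)=\frac{\rho_z(W)}{q-\rho_z(W)}.\tag{6}$$

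Let $\alpha=\ln(1/\mu)$. The function $\psi(\rho)=-\ln(1-\rho/q)$ is strictly convex, with $\psi(0)=0$ and $\psi(1)=\alpha$. Hence $\psi(\rho)\le\alpha\rho$ on $[0,1]$, and $\psi(\rho)\le\alpha\rho-\gamma$ on $[q^{-2},1/2]$ for some constant $\gamma>0$.

Let $\omega$ be another infinite uniform string over $\Gamma$, and write $\omega_\ell$ for its prefix of length $\ell$. Given $\omega_\ell$, the expected increase of $-\ln\pi$ at the next letter is $\frac1k\sum_z\psi(\rho_z(\omega_\ell))\le\alpha/k$.

With probability at least $1/k$, that next letter $z$ satisfies $\rho_z(\omega_\ell)\ge1/k$. In this case (6) and $k\ge2$ give $\rho_z(\omega_{\ell+1})\in[q^{-2},1/2]$, so the following step gains $\gamma/k$. Therefore
$$\mathbb E[-\ln\pi(\omega_\ell)]\le\alpha+\frac{\alpha\ell}k-\frac{\gamma(\ell-1)}{k^2}\le\frac{\alpha\ell}{k(1+\delta)^3}$$
for some constant $\delta\in(0,1)$ and all large $\ell$. Set
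$$\ell_0=\lceil k(1+\delta)^2\ln m/\alpha\rceil,\qquad\ell_2=\lceil(1+\delta)\ln m/\alpha\rceil.$$
Since $\ln(1/p)\sim\ln m$, Markov's inequality gives $\Pr(\pi(\omega_{\ell_0})\le p)\le1/(1+\delta)+o(1)$. Moreover, (6) gives $\mathbb E\,\pi(\omega_{\ell_1})=\mu(1-1/(kq))^{\ell_1}\le m^{-2}$, so $\Pr(\pi(\omega_{\ell_1})>p)=o(1)$.

Let $v$ be the shortest prefix of $\omega$ with $\pi(v)\le p$, conditioned on the event $\ell_0<|v|\le\ell_1$. This event has probability at least $\delta/3$.

Claim (1) holds because $\mu^{\ell_2}\le m^{-1-\delta}$. By (6), $\pi(v)>\mu p\ge2p/3$, and Claim (2) follows. For Claim (3), $y\not\preceq v$ implies $y\not\preceq\omega_{\ell_0}$. The greedy embedding of $y$ advances with probability $1/k$ at each letter of $\omega$. So
$$\Pr_v(y\not\preceq v)\le(3/\delta)\Pr\bigl(\mathrm{Bin}(\ell_0,1/k)<\ell_2\bigr)=m^{-\Omega(1)}.\qquad□$$

*Proof of Theorem 2 (2).* Let $\theta=\min(\kappa/3,\beta/96,1/10)$ and $F=\lfloor m^\theta\rfloor$. For strings $v_1,\dots,v_F$, let $A_f$ be the event that $|G|\le\ell_2$ and $G\not\preceq v_f$. By averaging over independent copies of $v$, we can fix these strings, independently of $o$, so that
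$$p/2\le\Pr(A_f)\le p\quad\text{and}\quad\sum_{f\ne f'}\Pr(A_f\cap A_{f'})\le F^2pm^{-\kappa}.$$
By the Bonferroni inequality, $Fp/3\le\Pr(\bigcup_fA_f)\le Fp\le m^{-4/5}$.

Let $S_f$ be the set of those $i\in[0,2m]$ for which $G_i$ satisfies $A_f$, and let $S=\bigcup_fS_f$. W.h.p., all of the following hold.

* **(a)** The segments $G_0,\dots,G_{2m}$ have length at most $\ell_2$. This follows from Lemma 2 (1).
* **(b)** The sets $S_f$ are pairwise disjoint. The failure probability is $O(m^{2\theta-\kappa}\log m)$.
* **(c)** No nonzero integer is a difference of two elements of $S$ in two ways. The failure probability is $O(m^3(Fp)^4+m^2(Fp)^3)$.
* **(d)** For each $h\in[0,m]$, $\;F/24\le|S\cap(h,h+T]|\le F/2$. Indeed, this count is binomial, with mean in $[F/12,F/4]$.
* **(e)** Each $S_f$ has at most $4\log m$ elements. Indeed, its mean size is at most $(1/2+o(1))\log m$.

Fix such an $o$, together with the set $H$ of Lemma 1. For a pair $(\tau,f)\in[1,T]\times[1,F]$, let $X_{\tau,f}=\{h\in H:h+\tau\in S_f\}$. By (a), the schedule $(v_{f_1},\dots,v_{f_T})$ blocks exactly the subset
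$$Y=\bigcup_\tau X_{\tau,f_\tau}$$
of $H$. By (b) and (c), the sets of two distinct pairs share at most one element. By (b) and (d), each $h\in H$ belongs to the sets of at least $F/24$ and at most $F/2$ pairs.

The average size of $X_{\tau,f}$ is therefore at least $\beta m/(24T)\ge(\beta/24)\log m$. Call a pair *large* if $|X_{\tau,f}|\ge(\beta/48)\log m$. By (e), the proportion of large pairs is at least $\zeta=\beta/192$.

Now choose $f_1,\dots,f_T$ independently and uniformly. Call a large pair $(\tau,f)$ *spurious* if $f_\tau\ne f$ and yet $X_{\tau,f}\subseteq Y$. The elements of $X_{\tau,f}$ must then be covered in pairwise different rounds. Summing over the injective assignments of rounds to elements, this has probability at most
$$\prod_{h\in X_{\tau,f}}\ \sum_{\tau'}\Pr\bigl(h\in X_{\tau',f_{\tau'}}\bigr)\le2^{-|X_{\tau,f}|}\le F^{-2}.$$
The expected number of spurious pairs is thus at most $T/F$. It follows that at least half of the $F^T$ sequences are *regular*, meaning that they choose at least $\zeta T/2$ large pairs and have at most $T$ spurious pairs.

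Let $Y$ come from a regular sequence. At most $2T$ large pairs satisfy $X_{\tau,f}\subseteq Y$. Any regular sequence that produces $Y$ is specified by which of these pairs it chooses, and by its values in the remaining rounds. So there are at most $4^TF^{(1-\zeta/2)T}$ such sequences. The number of distinct sets $Y$ is at least
$$F^{\zeta T/2}/(2\cdot4^T)=2^{\Omega(m)},$$
and Lemma 1 concludes. □

## 4 An upper bound for two letters

Over two letters, no construction can reach $2^{\Omega(r)}$ for a typical centre.

**Theorem 3.** *Let $q=2$ and $(\log n)^5\le r\le n$. With probability $1-o(1/n)$, uniformly in $r$,*
$$\mathrm{sc}(B)\le2^{O(r\log\log r/(\log r)^{1/6})}.$$

We cut the input into blocks and prove a dichotomy: a block is either highly compressible, or it erases almost all the information held in the profile. The notation of Section 3 is no longer in use. Put $\Lambda=\lfloor((\log r)/20)^{1/6}\rfloor$ and
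$$K=\Lambda^2+3,\quad V=\Lambda^3,\quad L=\Lambda^4,\quad D=\Lambda^5,\quad M=\Lambda^6,$$
$$N=2^{4M}\le r^{1/5},\qquad s=M\lfloor r^{1/4}/M\rfloor .$$

### 4.1 Quiet and active blocks

Let $u\in\Sigma^s$. An interval of positions is *periodic* if there is a shift $\sigma\in[1,2M]$ such that, for all $p$ in the interval, $p>\sigma$ and $u_p=u_{p-\sigma}$.

We place *marks* from left to right. If $p$ is the last mark placed (initially $p=0$), the next mark is the least $p'>p$ such that $(p,p']$ is not periodic. A periodic interval contains at most one mark.

A run without its first position is periodic, so it follows that a run contains at most two marks. A binary string with $2t$ runs contains every string of length $t$ as a subsequence. Hence:

> **(∗)** If $(p,p']$ contains at least $4t$ marks, then every string of length at most $t$ is a subsequence of $u(p,p']$.

This is the property that fails over three letters.

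Call $u$ *quiet* if it has at most $17s/\Lambda$ marks, and *active* otherwise. A string is determined by the positions of its marks, their letters, and one shift for each gap. So the set $\mathcal Q$ of quiet strings satisfies
$$|\mathcal Q|\le2^{O(s\log\Lambda/\Lambda)}.\tag{7}$$

A *trial* is a triple of positions $0\le p_0<p_1<p_2\le s$, with $p_1=p_0+L$ and $p_2\le p_1+M$, such that:

* $(p_0,p_1]$ contains at least $4V$ marks;
* $(p_1,p_2]$ contains at least $3D$ marks;
* $(p_2-D,p_2]$ contains at least $9L$ marks.

**Lemma 3.** *Every active string has $N$ trials whose successive positions $p_0$ are separated by at least $12M$ marks.*

*Proof.* Call a mark $p$ *dense* if $(p-L,p]$ contains at least $4V$ marks and $(p-D,p]$ contains at least $9L$ marks. Cutting $[1,s]$ into intervals of length $L$, and then of length $D$, shows that at most $4Vs/L+9Ls/D=13s/\Lambda$ marks are not dense.

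Now cut $[1,s]$ into intervals of length $M$, and call one *rich* if it contains more than $3D$ dense marks. The other intervals contain at most $3s/\Lambda$ dense marks in all. So there are at least $s/(\Lambda M)\ge NM$ rich intervals.

In the rich intervals of ranks $M,2M,\dots,NM$, take the first and last dense marks as $p_1$ and $p_2$. At least $M-2$ whole rich intervals separate two successive positions $p_0$, and $3D(M-2)\ge12M$. □

We fix such trials for each active string.

### 4.2 Making shortest paths meet

The *edit graph* of $u$ and $o$ has a point $(p,j)$ for each column $0\le p\le s$ and each row $j\ge0$. From $(p,j)$, a *horizontal* edge leads to $(p+1,j)$ and a *vertical* edge to $(p,j+1)$, both of cost 1. A diagonal edge leads to $(p+1,j+1)$. It is a *match*, of cost 0, if $u_{p+1}=o_{j+1}$, and a *substitution*, of cost 1, otherwise.

A *seed* is an integer function $h$ on an interval $[i,i']$ of rows, called *sources*, such that $|h(l+1)-h(l)|\le1$. For $j\ge i$, define
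$$F(p,j)=\min_{i\le l\le\min(i',j)}\bigl(h(l)+d(u(0,p],o(l,j])\bigr).$$
The least source $l$ that attains the minimum *owns* $(p,j)$. We denote it by $\mathrm{own}(p,j)$.

**Lemma 4.**

1. *If $l$ owns a point, it owns every point of every shortest path from $(0,l)$ to that point. Along such a path, $F$ increases by the costs of the edges.*
2. *If $p'\ge p$ and $i\le j'\le j$, then $\mathrm{own}(p',j')\le\mathrm{own}(p,j)$.*
3. *The two ends of a match have the same owner and the same value of $F$. Consequently, $o(j,j']\preceq u(p,p']$ implies $\mathrm{own}(p',j')\le\mathrm{own}(p,j)$.*

*Proof.* (1) A source that beats $l$ at some point of the path, by value or by the rule for ties, also beats it at the end of the path.

(2) By (1), shortest paths from the two owners are disjoint if the owners differ. Each path meets a column in an interval of rows, and disjoint paths keep their order from one column to the next. So if $\mathrm{own}(p',j')$ were the larger owner, its path would meet column $p$ only in rows greater than $j$. This is incompatible with $j'\le j$.

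(3) Consider a match from $(p,j)$ to $(p+1,j+1)$. By (1) of Section 2, each source $l\le j$ has the same value at both ends. If $j+1$ is a source, its value $h(j+1)+p+1$ is at least the value $h(j)+p$ of the source $j$, so it does not become the owner. The last statement follows by combining matches with (2). □

A *marked seed* is a seed with $i'-i\le V$, together with $K$ of its sources $i=i_1<\dots<i_K=i'$. It *survives* if each $i_k$ owns a point of column $s$.

For a trial, let $j_0$ be the first row such that $i_K$ owns $(p_0,j_0)$. The trial is *tight* if $j_0$ is finite and $i_1$ owns a point $(p_0,j)$ with $j\ge j_0-V$. The row $j_0$ is a stopping time for $o$, and tightness is determined by $o(0,j_0]$.

The next lemma is the core of the proof.

**Lemma 5.** *If a trial is tight, there is a string $v$ of length at most $3M$, determined by $o(0,j_0]$, with the following property. If $o(0,j_0]$ is followed by $v$, then the marked seed does not survive.*

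*Proof.* By (∗) and Lemma 4 (3), $i_1$ owns $(p_1,j_0)$. The string $v$ begins with $u(p_1,p_2]$; let $j_1=j_0+p_2-p_1$. Then $i_1$ owns the whole diagonal of matches from $(p_1,j_0)$ to $(p_2,j_1)$, which we call the *first wall*.

For $j\ge j_0$, put $\Phi(p,j)=F(p,j)+p-j$. Since $j_0\ge i'$,
$$\Phi(p,j)\le\Phi(p+1,j)\le\Phi(p,j)+2,\qquad\Phi(p,j+1)\le\Phi(p,j).$$
On the first wall, $\Phi$ has a constant value $\Phi_0$. Hence $\Phi\le\Phi_0$ to the left of the wall in rows $j_0$ to $j_1$, and also at all points with $p\le p_2$ and $j\ge j_1$.

*The paths have few faults.* Suppose that the marked seed survives, for some continuation of $o$. For $1<k<K$, let $\gamma_k$ be a shortest path from $(0,i_k)$ to a point of column $s$ owned by $i_k$. By Lemma 4 (2):

* from row $j_0$ on, $\gamma_k$ lies in columns greater than $p_0$;
* in rows $j_0$ to $j_1$, it lies strictly to the left of the first wall;
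* it reaches column $p_2$ only after row $j_1$.

Consider the part of $\gamma_k$ from row $j_0$ to its first point in column $p_2$. It starts with $\Phi\ge\Phi_0-2L$ and ends with $\Phi\le\Phi_0$. Along it, $\Phi$ increases by 1 at each substitution, by 2 at each horizontal edge, and by 0 otherwise. So every subpath of this part satisfies
$$\#\text{non-matches}\le2L+\#\text{vertical edges}-\#\text{horizontal edges}.\tag{8}$$

*The paths fall behind the first wall.* Let $(z,j_1)$ be a point of $\gamma_k$. By (8), the subpath from row $j_0$ to this point has $C\le2L+p_2-z$ non-matches. Its matches form at most $C+1$ diagonal stretches.

A match that enters $(p,j)$ gives $u_{p_1+j-j_0}=o_j=u_p$. The shift $p_1+j-j_0-p$ lies in $[1,2M]$ and is constant along a stretch. Thus $(p_1,p_2]$ is covered by $C+1$ periodic intervals and $C$ single positions. This gives $3D\le2C+1$, and therefore
$$p_2-z\ge D.\tag{9}$$

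*The second wall.* For $1<k<K$, let $z_k$ be the last column owned by $i_k$ in row $j_1$. These columns are determined by $o(0,j_1]$. By the above, survival requires that they exist and that
$$p_0<z_{K-1}<\dots<z_2<p_2.$$
If this fails, we end $v$ here. Otherwise, take the least $k\in[2,K-2]$ with
$$z_k-z_{k+1}\le2M/(K-3)=2L,$$
and complete $v$ with $u(z_{k+1},p_2]$. Then $|v|\le3M$, and $i_{k+1}$ owns the diagonal of matches from $(z_{k+1},j_1)$ to column $p_2$.

Suppose that the marked seed still survives. The path $\gamma_k$ has a point $(z,j_1)$ with $z_{k+1}<z\le z_k$. Follow it from there to its first point in column $p_2$. By Lemma 4 (2), the quantity
$$\sigma=p-z_{k+1}-(j-j_1)$$
stays in $[1,2M]$, and it starts at a value of at most $2L$. A vertical edge decreases $\sigma$ by 1 and a horizontal edge increases it by 1. So by (8), this subpath has at most $4L$ non-matches.

A match that enters $(p,j)$ now gives $u_p=o_j=u_{p-\sigma}$. Thus $(z,p_2]$ is covered by $4L+1$ periodic intervals and $4L$ single positions, and it has at most $8L+1$ marks. But by (9) it contains $(p_2-D,p_2]$, which has at least $9L$ marks. This is a contradiction. □

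### 4.3 Active blocks erase the profile

**Lemma 6.** *With probability $1-o(1/n)$, the following holds for every active $u$ and every seed on at most $2r+1$ rows of $[0,n]$. If $i^*$ is the first row of the seed, then at most $Z=\lfloor11Kr/V\rfloor=O(r/\Lambda)$ sources own a point $(s,j)$ with $j\le\min(n,i^*+3r)$.*

The seed is allowed to depend on $o$. We will reduce it to marked seeds, which are few enough for a union bound.

*Proof. One marked seed.* Fix an active $u$ and a marked seed. Consider two successive trials, with first positions $p_0<p_0'$ and stopping rows $j_0$ and $j_0'$.

If $j_0$ is infinite, so is $j_0'$, by Lemma 4 (2). Otherwise $\mathrm{own}(p_0,j_0-1)<i_K$. By Lemma 3, (∗) and Lemma 4 (3), we get $\mathrm{own}(p_0',j_0-1+3M)<i_K$, so that $j_0'\ge j_0+3M$.

Each tight trial is followed by its string $v$ from Lemma 5 with conditional probability at least $2^{-3M}$, and the outcome is known by the next stopping row. Hence the probability that the marked seed survives with at least $N/2$ tight trials is at most
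$$(1-2^{-3M})^{N/2}\le\exp(-2^{M-1}).$$

*Bad rows.* Call row $i$ *bad for $u$* if some marked seed with first source $i$ satisfies two conditions:

* it has at least $N/2$ tight trials;
* each of its $K$ marked sources owns a point of column $s$ in a row at most $i+2s^2$.

By Lemma 4 (2), the second condition forces all the stopping rows to be at most $i+2s^2$. So badness depends only on $o(i,i+2s^2]$. Up to adding a constant to $h$, at most $12^V$ marked seeds have first source $i$. A row is therefore bad with probability at most $12^V\exp(-2^{M-1})\le1/(24V)$.

A window of $2r+1$ rows contains at most $2r/s^2$ rows of each residue class modulo $2s^2$. Within a class, the rows are bad independently. By the Chernoff bound, the window contains more than $r/V$ bad rows with probability at most $2s^2\,2^{-r/(2s^2V)}$. Here $r/s^2\ge\sqrt r$, while $s\le r^{1/4}$ and $\log n\le r^{1/5}$.

So with probability $1-o(1/n)$, for every active $u$, each window that starts in $[0,n]$ has at most $r/V$ bad rows. With probability $1-o(1/n)$ as well, $o(0,n]$ has no run longer than $s/2$. Then every factor of $o(0,n]$ of length $s^2$ contains every $u\in\Sigma^s$ as a subsequence. We assume both events.

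*An arbitrary seed.* For each source counted in the statement, choose a shortest path to such a point that it owns. By Lemma 4, these paths are disjoint, and they are ordered like their sources in every column. Form groups of $K$ consecutive counted sources, leaving fewer than $K$ aside.

The *width* of a group in a column is the difference between the rows at which its last and first paths enter that column. In each column the widths sum to at most $3r$, so at most $3r/V$ of them exceed $V$. Discard the groups whose width exceeds $V$ in column 0, or in more than half of the $N$ columns $p_0$. This discards at most $9r/V$ groups.

Take a remaining group $i_1<\dots<i_K$, and restrict the seed to $[i_1,i_K]$. This gives a marked seed in which each $i_k$ keeps the points that it owned. Every trial whose column $p_0$ has width at most $V$ is tight, so there are at least $N/2$ tight trials.

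Moreover, for $i_K+s^2\le j\le n$, the value of each source $l$ at $(s,j)$ is $h(l)+j-l-s$. The owner of $(s,j)$ does not depend on $j$ in this range. So each $i_k$ owns a point of column $s$ in a row at most $i_K+s^2\le i_1+2s^2$.

Thus $i_1$ is bad, and at most $r/V$ groups remain. The number of counted sources is less than $K(10r/V+1)\le11Kr/V$. □

### 4.4 Counting the states

*Proof of Theorem 3.* Let $R=\lceil20r/s\rceil$. We first show that, with probability $1-o(1/n)$, no string of $\mathcal Q^R$ is within distance $r$ of a factor of $o(0,n]$.

By (7), there are $2^{o(r)}$ strings in $\mathcal Q^R$, and their length lies in $[20r,21r]$. Listing the places and types of the edits shows that each of them is within distance $r$ of at most
$$\sum_{i\le r}\binom{22r}i4^i\le2^{8r}$$
strings. Each of the latter has length at least $19r$, so it is a factor of $o(0,n]$ with probability at most $n2^{-19r}$. A union bound proves the claim. Assume this event and that of Lemma 6.

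Let $x$ be live. Cut it from the left into blocks of length $s$ and a shorter remainder. Let $x''$ be the part after the last active block, or all of $x$ if there is no active block. Every factor of $x$ is within distance $r$ of a factor of $o(0,n]$, so $x''$ has fewer than $R$ blocks. By (7), the number of possibilities for $x''$ is at most
$$R\,|\mathcal Q|^R\,2^s=2^{O(r\log\Lambda/\Lambda)}.$$

It remains to treat the case $x=x'ux''$ with $u$ active. Take as a seed the profile $h=h_{x'}$, restricted to the rows of $[0,n]$ within distance $r$ of $|x'|$. Let $i^*$ be its first row. The omitted rows have $h_{x'}>r$, so by (1) they do not affect the truncated profile of $x'u$. Also, $h_{x'u}(j)>r$ whenever $j>i^*+3r$.

By Lemma 6, the truncated profile of $x'u$ is therefore determined by $|x'|$, by $u$, and by at most $Z$ pairs $(l,h(l))$. When these pairs are listed by increasing $l$, both $l-i^*$ and $h(l)+l-i^*$ are nondecreasing sequences in $[0,5r]$. So the number of possible truncated profiles of $x'u$ is at most
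$$(n+r+1)\,2^s\,(Z+1)\binom{5r+Z}{Z}^2=2^{O(r\log\Lambda/\Lambda)}.$$
Together with $x''$, this truncated profile determines the residual of $x$. Since $\Lambda=\Theta((\log r)^{1/6})$, the theorem follows. □

Theorems 2 and 3, together with (2), prove Theorem 1. Taking a union bound over the radii in Theorem 3, and using (2) for $r<(\log n)^5$, we also obtain:

**Corollary 1.** *For all but a vanishing proportion of the strings $o\in\{a,b\}^n$, every good ball of centre $o$ is recognized by a DFA with $2^{O(n\log\log n/(\log n)^{1/6})}$ states.*

## 5 Conclusion

Table 1 gathers the bounds. Typical good balls in this range of radii have no polynomial DFA, over any fixed alphabet with at least two letters. This supports the explanation proposed in [1] for the different learnability of the two classes.

The exponential rate, on the other hand, is typical only from three letters on. Over two letters, a block of input that carries much information must alternate often between all the letters, and a random centre then makes it erase what was read before. Over three letters, a block can carry information while avoiding one letter altogether.

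Our results are asymptotic, with poor constants, and they concern typical centres: Corollary 1 does not exclude exceptional binary centres with exponential automata. For two letters, the exponent is $r/(\log r)^{\Theta(1)}$, and we leave open whether it is $\Theta(r/\log r)$.

**Table 1.** Bounds on $\log\mathrm{sc}(B_r(o))$ that hold w.h.p. for a fixed alphabet, a uniform centre of length $n$, and $(\log n)^5\le r\le n$. The bounds marked † are the contributions of this paper.

| Alphabet | Lower bound | Upper bound |
|---|---|---|
| Two letters | $\Omega(r/\log r)$ †, Theo. 2 (1) | $O(r\log\log r/(\log r)^{1/6})$ †, Theo. 3 |
| Three letters or more | $\Omega(r)$ †, Theo. 2 (2) | $O(r)$, Eq. (2), after [4, 5] |
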